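# Convergence time of the nonnegative-surplus resource allocation algorithm over digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative-surplus algorithm solves the relaxation of the integer resource allocation problem over any strongly connected digraph, with gains that each agent chooses from its own data. We ask what this locality costs in time. Suppose that each agent uses a fixed fraction $\gamma\in(0,1)$ of its admissible gain limit. For every such $\gamma$, we construct instances on directed rings of $n$ agents on which the error remains a constant fraction of the total resource for $2^{\Omega(n)}$ iterations. The instances have individual resource constraints, quadratic costs with bounded curvature ratio, and data of size $\mathcal O(n^4)$. The cause is a pulse of resource that circles the ring without dispersing. We also prove an explicit $\mathcal O(1/k)$ error bound for strongly convex costs on strongly connected digraphs, which shows that the exponent has the right order. Finally, the decreasing fraction $\gamma(k)=(k+4)^{-1/2}$ needs no knowledge of the network. On strongly connected balanced digraphs, it gives a time polynomial in $n$, the magnitude and conditioning of the data, and the inverse accuracy.

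**Keywords:** Resource allocation; Distributed algorithm; Nonnegative surplus; Convergence time; Strongly connected digraph

## 1. Introduction

In the integer resource allocation problem (iRAP), $D$ indivisible units are shared among $n$ agents so as to minimize a sum of convex costs, with a lower and an upper bound on each share. Its continuous relaxation is the basic model of economic dispatch. Fast centralized algorithms have long been known [2]. Less is known about running time when the agents communicate over a digraph whose size and shape they do not know.

Xu, Yan, Cai and Lin [1] solve the iRAP over a strongly connected digraph in two stages. They approximate the relaxation solution by the nonnegative-surplus algorithm, and then correct the rounded result by $\mathcal O(n)$ exchanges. The cost of the first stage enters their complexity estimate as an unspecified function $g(n,D)$.

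The attraction of that first stage is its choice of parameters. Linear surplus methods [3,4] need a gain that is small enough for the network at hand. Cai and Ishii [5] removed this requirement for average consensus by allowing the consensus term only to lower a state. The idea was carried over to resource allocation in [6,7], where an agent may use any gain below a limit set by its own curvature and degree. These papers prove asymptotic convergence. Zhang, You and Cai [8] note that no rate is available for this method, and they obtain rates for a different one whose step size again depends on the network. On undirected networks, another method has a convergence time quadratic in $n$ [9].

We ask whether a locally chosen gain is only safe, or also efficient. The question should be posed on a network that is not itself slow, because linear consensus can already take exponential time on unbalanced or switching graphs [10–12]. The natural test case is the directed ring, which is the example used in [1]. Linear averaging mixes on it in $\mathcal O(n^2)$ steps.

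Our first contribution is an exponential lower bound on the directed ring. It holds whenever all agents use the same fixed fraction of their respective gain limits. The instances have quadratic costs, individual constraints, and two curvature values that do not depend on $n$. The termination test of [1] also fails for exponentially many iterations, so with these gains $g(n,D)$ is not polynomially bounded. Unlike the examples in [10–12], the obstruction is nonlinear. The resource travels around the ring as a pulse, while a region of very low multipliers travels on the opposite side and receives almost none of it.

Our second contribution is an explicit error bound on every fixed strongly connected digraph, for strongly convex costs with finite individual constraints. To our knowledge, it is the first rate for this algorithm. On the ring it matches the lower bound up to the constant in the exponent. It also yields a remedy: a gain decreasing like $k^{-1/2}$ keeps the parameters local and removes the exponential dependence on $n$ on all strongly connected balanced digraphs.

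Section 2 states the problem and the algorithm. Section 3 gives the lower bound and Section 4 the upper bounds. Section 5 evaluates them on two classes of networks, and Section 6 concludes. The lemmas are proved in the Appendix.

**Notation:** We write $z_+=\max\{z,0\}$ and $[z]_-=\min\{z,0\}$. For a time-dependent quantity, $z$ and $z'$ stand for $z(k)$ and $z(k+1)$. Inequalities between vectors are entrywise.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries for graphs

Let $\mathcal G$ be a digraph on $\{1,\dots,n\}$ with $n\ge2$ and no loops. Node $i$ has in-neighbor set $\mathcal N_i^+$, in-degree $d_i^+$ and out-degree $d_i^-$. The digraph is *balanced* if $d_i^+=d_i^-$ for all $i$. The *directed ring* has the edges $(i-1,i)$, with indices modulo $n$.

Put $a_i=1/(d_i^++1)$ and $b_i=1/(d_i^-+1)$. Define $\mathcal A_{ij}=a_i$ and $\mathcal B_{ij}=b_j$ for $j\in\mathcal N_i^+\cup\{i\}$, with all other entries zero. Then $\mathcal A$ is row stochastic and $\mathcal B$ is column stochastic.

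### 2.2. The relaxation and the nonnegative-surplus algorithm

The iRAP relaxation is

$$\min\sum_{i=1}^nF_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=D,\qquad\underline x_i\le x_i\le\overline x_i,\tag{1}$$

where the bounds are finite and $\sum_i\underline x_i<D<\sum_i\overline x_i$. We keep the assumptions of [1].

**Assumption 1.** Each $F_i$ is twice continuously differentiable, with second derivative at least $l_i>0$ on $[\underline x_i,\overline x_i]$.

**Assumption 2.** Every node of $\mathcal G$ can be reached from every other node.

Let $J_i=dF_i/dx_i$, and let $\phi_i(\lambda)$ minimize $F_i(x)-\lambda x$ over $[\underline x_i,\overline x_i]$. The function $\phi_i$ is nondecreasing and $1/l_i$-Lipschitz. The unique solution of (1) is $\hat x_i^*=\phi_i(\lambda^*)$ for a common multiplier $\lambda^*$.

**Algorithm 1** (Algorithm 3 in [1]).

*Initialization:* Take $x_i(0)\in[\underline x_i,\overline x_i]$ and $s_i(0)\ge0$ with $\sum_i(x_i(0)+s_i(0))=D$. Set $\lambda_i(0)=J_i(x_i(0))$.

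*Update:* With gains $c_i\in(0,l_i)$,

$$\lambda_i'=\lambda_i+\Big[\sum_{j\in\mathcal N_i^+}a_i(\lambda_j-\lambda_i)\Big]_-+c_ib_is_i,\qquad x_i'=\phi_i(\lambda_i'),\qquad s'=\mathcal Bs-(x'-x).\tag{2}$$

The *termination test* of [1], with tolerance $\varepsilon$, requires that

$$a_i\sum_{j\in\mathcal N_i^+\cup\{i\}}\big(|\lambda_j-\lambda_i|+|s_j|\big)<\varepsilon/n\quad\text{for all }i.\tag{3}$$

We study the gains $c_i=\gamma l_i$ and call $\gamma\in(0,1)$ the *relative gain*. Among rules that compute $c_i$ from $l_i$, these are exactly the ones that do not depend on the unit of cost.

Since $x_i'-x_i\le\gamma b_is_i$ whenever $s_i\ge0$, induction gives

$$s'\ge(1-\gamma)\mathcal Bs\ge0.\tag{4}$$

Moreover, $\sum_i(x_i+s_i)=D$ at all times, and $\min_i\lambda_i$ never decreases. These basic properties go back to [5,6].

## 3. Lower bound on the directed ring

**Theorem 1.** *For every $\gamma\in(0,1)$ there are constants $R,c>0$ and an integer $n_0$ with the following property. For every sufficiently large multiple $n$ of $n_0$, there are an instance of (1) on the directed ring with $n$ nodes and an initialization of Algorithm 1 such that:*

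1. *The costs are quadratic, with second derivatives $l_i\in\{1,R\}$. The linear coefficients, the bounds and $D$ are integers of magnitude $\mathcal O(n^4)$, and $D=\Theta(n^4)$.*
2. *With $c_i=\gamma l_i$, we have $\|x(k)-\hat x^*\|_1\ge\gamma D/60$ for all $0\le k\le e^{cn}$. At all these times, test (3) fails for every $\varepsilon\le1$.*

### 3.1. Construction of the instance

The following constants depend only on $\gamma$:

$$\rho_0=\frac{1+\sqrt\gamma}2,\qquad\rho=\frac{1+\rho_0}2,\qquad A=\frac1{1-\rho_0},\qquad\zeta=\frac1{2A},$$

$$M=\lceil2000/\gamma^2\rceil,\qquad B=M+4,\qquad m=1+\lceil\log_2(M+1)\rceil,\qquad K_1=2(2A)^mB/\gamma.$$

Let $C_0$ be the least integer with $\rho^{C_0}\le e^{-2}/A$. Let $K$ be the least even integer with $K_1\rho^{K/2}\le\zeta$. Let $T$ be the least even integer with

$$T\ge50C_0m,\qquad4A^mB\rho^{T/2}\le\sqrt\gamma,\qquad\gamma2^T\ge K2^{m+K}.\tag{5}$$

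The second condition implies $2^{T/2}\ge B$. Put $R=8^T$ and $\kappa=\frac12\ln(1+\gamma/R)$. Let $w$ be the least multiple of 4 with $(1+\gamma)^{w/2}\ge e^2A^{2m}$.

The size parameter is an integer $H$. **Throughout Section 3 and the Appendix, $H$ is sufficiently large in terms of $\gamma$.** Set

$$W=wH,\qquad n=2m(W+H),\qquad L=C_0n,\qquad\eta=e^{-\kappa H/2},\qquad\sigma=1/(wH^4).$$

The ring is divided into *cells* of $m$ consecutive nodes. Cell $j$ consists of a *store* at node $(j-1)m+1$, then $m-2$ *links*, then an *amplifier* at node $jm$. Each half of the ring consists of a *ramp* of $W$ cells followed by a *filter* of $H$ cells. The two halves are identical. The costs are $F_i(x)=l_ix^2/2+\theta_ix$, with the following data.

| Node | $l_i$ | $\theta_i$ | $[\underline x_i,\overline x_i]$ |
|---|---|---|---|
| Store in the $j$th cell of a ramp | $1$ | $2-j/W$ | $[0,2M]$ |
| Store in a filter | $1$ | $2$ | $[0,2M]$ |
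| Link | $1$ | $0$ | $[-\sigma,0]$ |
| Amplifier in a ramp | $R$ | $0$ | $[-\sigma,0]$ |
| First $\lceil\sqrt H\rceil$ amplifiers of a filter | $R$ | $0$ | $[-\sigma,2M]$ |
| Other amplifiers of a filter | $R$ | $0$ | $[-\sigma,H^{-4}]$ |

The total resource is $M$. Initially $x=0$, $\lambda_i=\theta_i$, and node $m$ holds all the surplus. We rescale to integer data at the end.

We call $\lambda_i$ the *level* of node $i$. Levels stay nonnegative, so $x\ge0$. A store is *empty* if $x_i=0$, which holds whenever its level is at most 1. Put $y_i=x_i+s_i$ and $u_i=(\lambda_i-\lambda_{i-1})_+$. Then (2) reads

$$\lambda_i'=\lambda_i-\tfrac12u_i+\tfrac\gamma2l_is_i,\qquad y_i'=y_i-\tfrac12s_i+\tfrac12s_{i-1}.\tag{6}$$

In particular,

$$\lambda_i'\ge\tfrac12\lambda_i+\tfrac\gamma2l_is_i,\qquad s_i'\ge\tfrac12s_{i-1}.\tag{7}$$

The mechanism is as follows. When a store empties, the released surplus lifts the next amplifier to a level of order $R$. This prevents the next store from emptying for at least $T$ steps, during which the nodes behind it drain. The resource therefore advances as a compact pulse.

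A filter ahead of the pulse lets only an exponentially small amount through, so the last node of that filter keeps a very low level. The ramps provide quiet periods in which this low level is copied to the other half of the ring.

### 3.2. Comparison estimates

We call nonnegative sequences $v_a,\dots,v_b$ a *chain* on a time interval if, on that interval,

$$v_a=0,\qquad v_i'\le\rho_0v_i+\tfrac12v_{i-1}\quad(a<i\le b).$$

Put $C_i=2R\overline x_i$ for amplifiers and $C_i=0$ for other nodes. A *background* on nodes $a,\dots,b$ is a family of nonnegative constants $(P_i,Q_i)$ such that, for $a<i\le b$,

$$P_i\ge P_{i-1}+\sqrt\gamma Q_i,\qquad Q_i\ge Q_{i-1}+\sqrt\gamma\min\{P_i,C_i\}.\tag{8}$$

The *excess* of a pair $(p_i,q_i)$ over the background is $\max\{p_i-P_i,q_i-Q_i,0\}$.

**Lemma 1.** *(a) For a chain, $\max_iA^{b-i}v_i$ is multiplied by at most $\rho$ in each step. If $b-a\le n$ and initially all $v_i\le RB$, then all $v_i\le e^{-n}$ from step $L$ on.*

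*(b) Let $(p_i,q_i)$ be either $(\lambda_i,\sqrt\gamma Ry_i)$ or $(u_i,\sqrt\gamma Rs_i)$. The excesses over a background form a chain as long as the excess at node $a$ is zero and the stores among $a+1,\dots,b$ are empty.*

A background can be extended by one node using either of two rules.

- **Rule I:** $P_i=Q_i=A\max\{P_{i-1},Q_{i-1}\}$. This satisfies (8) because $A(1-\sqrt\gamma)=2$.
- **Rule II:** $Q_i=Q_{i-1}+C_i$ and $P_i=P_{i-1}+Q_i$. Over at most $n$ nodes, this turns a bound $z$ into at most $(n+1)(z+\sum_iC_i)$.

We divide time into phases numbered $0\le\nu\le e^{\kappa H/3}$. In phase $\nu$ we use the tolerance $\xi=(\nu+1)\eta\le2e^{-\kappa H/6}$.

To analyze a phase starting at time $k_0$, we cut the edge $(n,1)$. In the *cut ring*, node 1 listens to an external node 0. Its signals are nonnegative and satisfy

$$\lambda_0(k)\le\eta,\qquad R\sum_{t=k_0}^ks_0(t)\le\eta\qquad(k\ge k_0).\tag{9}$$

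We set $y_0=s_0$. Lemma 4 will show that the true signals of node $n$ satisfy (9) throughout the phase.

The *standard background* starts with $P_0=Q_0=\eta$ and extends to the end of the second ramp. It uses Rule I in the first $\lceil\sqrt H\rceil$ cells of the first filter, and Rule II elsewhere. Its entries are at most

$$(n+1)\big((n+1)A^{m\lceil\sqrt H\rceil}\eta+2RH^{-3}\big)=\mathcal O(n^{-2}).\tag{10}$$

Next define

$$\Phi_i(k)=\tfrac12\sum_{t=k_0}^{k-1}s_i(t),\qquad G_i=\Phi_n+\sum_{j=i+1}^ny_j,\qquad Z_i=\lambda_i-\gamma G_i.$$

Thus $G_i$ is the resource ahead of node $i$, including what has left through the cut. By (6) and (9),

$$G_i'=G_i+\tfrac12s_i,\qquad G_{i-1}-G_i=y_i,\qquad0\le G_i\le M+1.$$

It follows that

$$u_i=(Z_i-Z_{i-1}-\gamma y_i)_+,\qquad Z_i'\ge Z_i-\tfrac12u_i\ge\min\{Z_i,\tfrac12(Z_i+Z_{i-1})\}.\tag{11}$$

Also, $\lambda_i-\gamma l_iG_i$ never increases. In particular, $Z_i$ never increases at a store. Every phase will start with

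$$\lambda_i\le\gamma l_iG_i+2+R\xi\quad(1\le i\le n),\tag{12}$$

so (12) persists. Since $R\xi\le1$, it gives

$$\lambda_i\le l_iB,\qquad x_i\le G_i+2,\qquad Z_i\le3\text{ at stores}.\tag{13}$$

**Lemma 2.** *Let $g_a,\dots,g_b$ be constants. Suppose that, on a time interval, $G_a\ge g_a$, and $x_i\le g_{i-1}-g_i$ whenever $a<i\le b$ and $G_i<g_i$. Then the deficits $(g_i-G_i)_+$ form a chain on that interval.*

### 3.3. Convergence time analysis

Let $V_i=\max\{\lambda_i,\sqrt\gamma Ry_i\}$, and let $v_i$ be the excess of $(\lambda_i,\sqrt\gamma Ry_i)$ over the standard background. Define

$$\Psi_j=\max_{0\le i\le(j-1)m}A^{(j-1)m-i}v_i,\qquad U_j=\max\{\lambda_{(j-1)m+1},\sqrt\gamma\,y_{(j-1)m+1}\}.$$

The first quantity measures what is left behind cell $j$, and the second what is left in its store. Cell $j$ is *ready* if

$$\Psi_j\le\zeta,\qquad U_j\le1,\qquad\lambda_{jm}\ge\sqrt R,\qquad Z_i\ge-\xi\quad(i>jm).$$

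The next lemma moves the pulse by one cell.

**Lemma 3.** *In the cut ring, assume (12), and let cell $j<2W+H$ be ready at time $\tau$. There is a time $\alpha\ge\tau+T$, with $\alpha-\tau$ bounded in terms of $\gamma$, such that the following hold with $\tau^+=\alpha+K+m+1$.*

*(a) Cell $j+1$ is ready at time $\tau^+$.*

*(b) The stores of cells $1,\dots,j$ are empty for all $k\ge\tau$, and $G_{jm}\ge M-1$ for all $k\ge\tau+T/2$.*

*(c) Put $\mu(k)=jm+1$ for $\tau\le k<\alpha$, and $\mu(k)=(j+1)m+1$ for $\alpha\le k\le\tau^+$. At each of these times, $u_{\mu(k)}=0$ and $Z_i\ge-\xi$ for $i\ge\mu(k)$. For $\alpha\le k\le\tau^+$, also $x_{\mu(k)}\ge\gamma M/30$.*

*(d) Define $\Psi^*$ like $\Psi$, using another background on nodes $a,\dots,jm$, where $a\le(j-1)m$. If the excess at node $a$ is zero on $[\tau,\tau^+]$, then*

$$\Psi^*_{j+1}(\tau^+)\le\max\{\zeta,A^m\rho^T\Psi_j^*(\tau)\}.$$

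Phase 0 starts at $k_0=1$. At that time $\lambda_m=\gamma RM/2$, $s_m=s_{m+1}=M/2$, each store has level $\theta_i/2$, and all other variables are zero. Hence (12) holds and cell 1 is ready.

Let $r$ be the store of cell $W$. For $\nu\ge1$, we say that *phase $\nu$ starts* at $k_0$ if the following hold at that time:

- **(H1)** Cell $W/2$ is ready, and (12) holds.
- **(H2)** $x_r\ge1/(4W)$ and $Z_r\le\xi$.
- **(H3)** $u_i,s_i\le e^{-H}$ for $r<i\le n$.
- **(H4)** $\lambda_i\le\nu e^{-\kappa H}$ for $n/2\le i\le n$.

Repeated use of Lemma 3 gives successive ready times and a nondecreasing position $\mu(k)$. Let $k_1$ and $k_2$ be the ready times of the first and the $(W/2)$th cell of the second ramp. The phase ends at $k_2$. By (5) and $n\le4mW$,

$$(W/4-1)T\ge3L.\tag{14}$$

**Lemma 4.** *In the cut ring, $2R\Phi_n(k_2+1)\le\frac12e^{-\kappa H}$. Consequently, the trajectory of the uncut ring agrees on $[k_0,k_2]$ with that of a cut ring satisfying (9), and $\lambda_n\le(\nu+\frac12)e^{-\kappa H}$ on this interval.*

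**Lemma 5.** *Let $r^*=r+n/2$. For $k_1+3L\le k\le k_2$, we have $x_{r^*}\ge1/(4W)$ and $Z_{r^*}\le\xi$. At the same times, $u_i,s_i\le e^{-H}$ at the nodes $r^*+1,\dots,n,1,\dots,n/2$.*

The bound $e^{-H}$ in Lemma 5 does not depend on the disturbances left by earlier phases. This is why the lowest level grows only additively from one phase to the next.

**Proof of Theorem 1:** We first show that phase $\nu+1$ starts at $k_2$, after the two halves exchange labels. By Lemmas 4 and 5, on $[k_1+3L,k_2]$ and for $1\le i\le n/2$,

$$\lambda_i\le\lambda_n+ne^{-H}\le(\nu+1)e^{-\kappa H},\qquad y_i\le\lambda_i+e^{-H}.\tag{15}$$

Hence, on this interval, the first half holds at most $\eta$ resource and $V_{n/2}\le\eta$.

Translate the standard background from the first ramp to the second, and let $\Psi^*$ refer to this copy. By (14), Lemma 3(d) applies with $a=n/2$ from the ready time of the $(W/4)$th cell of the second ramp. At that time $\Psi^*\le A^n$, because readiness and (10) give $V_i\le1$ behind that cell. After $W/4$ further moves,

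$$\Psi^*\le\max\{\zeta,A^{n-49mW/4}\}=\zeta,$$

where we used $\rho^T\le A^{-50m}$.

Now move the cut and restart $\Phi$. For a node in the old second half, $G_i$ loses $\Phi_n(k_2)$ and gains the resource in the old first half. It therefore changes by at most $\eta$. For a node in the old first half, both the new $G_i$ and $\lambda_i$ lie in $[0,\eta]$. Since $\xi$ increases by $\eta$, conditions (H1) and (H2) follow. Lemma 5 gives (H3), while Lemma 4 and (15) give (H4).

Thus all phases with $\nu\le e^{\kappa H/3}$ occur. They cover the times $1\le k\le e^{cn}$, where $n_0=2m(w+1)$ and $c=\kappa/(3n_0)$.

At the common level 1, the filters would hold at least $2\sqrt H/R>M$. Hence $0<\lambda^*<1$, and $\hat x^*$ puts all the resource in the filters.

The first time $\alpha$ given by Lemma 3 is bounded independently of $H$, and the resource advances by at most one node per step. Until that time it is therefore all in the first ramp, so the error is at least $M$. From then on, store $\mu(k)$ holds at least $\gamma M/30$, by Lemma 3(c) and because $x_i$ cannot decrease while $u_i=0$. Thus $\|x(k)-\hat x^*\|_1\ge\gamma M/30$ throughout. Moreover, at each time either $\sum_is_i=M$, or some store has level above 1 while $\lambda_n\le\eta$.

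Finally, multiply $x,s,\lambda,\theta$, the bounds and the total resource by $1/\sigma$. This preserves (2). Translate the variable of every link and amplifier by 1. All lower bounds become zero, all data become integers of magnitude $\mathcal O(n^4)$, and $M/\sigma\le D\le2M/\sigma$. The error is then at least $\gamma D/60$.

On the ring, passing (3) would force both $\sum_is_i$ and $\max_i\lambda_i-\min_i\lambda_i$ below $2\varepsilon$. After scaling, one of them is at least $(1-\eta)/\sigma>2$. □

**Remark 1.** With $c_i=\gamma l_i$ and termination test (3), the integer algorithm of [1] needs exponentially many rounds on these instances before its first exchange.

**Remark 2.** Theorem 1 is an asymptotic worst-case statement, and its constants are very large. The construction uses individual constraints and two different gains $c_i$. It does not cover the unconstrained averaging algorithm of [5], or a single value of $c_i$ shared by all agents.

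## 4. Upper bounds over digraphs

We now allow a nonincreasing relative gain $\gamma(k)\in(0,1)$. The basic properties in Section 2.2 remain valid. By Assumption 2, there are an integer $N\ge1$ and $\beta>0$ such that all entries of $\mathcal A^N$ and $\mathcal B^N$ are at least $\beta$. The agents need not know these numbers. Put

$$l_{\min}=\min_il_i,\quad l_{\max}=\max_il_i,\quad\chi=\frac{l_{\max}}{l_{\min}},\quad\Lambda=\frac{\max_iJ_i(\overline x_i)-\min_iJ_i(\underline x_i)}{l_{\min}}.$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every initialization of Algorithm 1 and every $k\ge1$.*

*(a) With $c_i=\gamma l_i$ for a constant $\gamma\in(0,1)$,*

$$\|x(k)-\hat x^*\|_1\le\frac{12n^2N\chi\Lambda}{\beta^2\gamma(1-\gamma)^N}\cdot\frac1k.$$

*(b) With $c_i(k)=l_i/\sqrt{k+4}$,*

$$\|x(k)-\hat x^*\|_1\le\frac{66n^2N\chi\Lambda}{\beta^2}\cdot\frac{N^2+\sqrt k}{k}.$$

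**Proof:** Write

$$\underline\lambda=\min_i\lambda_i,\qquad E=\max_i\lambda_i-\underline\lambda,\qquad S=\sum_is_i,\qquad\Delta=D-\sum_i\phi_i(\underline\lambda).$$

The quantity $\Delta$ is nonincreasing, and $0\le\Delta\le S+nE/l_{\min}$.

Both $x$ and $\hat x^*$ dominate the vector $(\phi_i(\underline\lambda))_i$. For $\hat x^*$ this is clear if $\underline\lambda\le\lambda^*$. Otherwise the reverse domination holds, and $\Delta\ge0$ forces equality. Each of the two vectors exceeds $(\phi_i(\underline\lambda))_i$ by at most $\Delta$ in total, so $\|x-\hat x^*\|_1\le2\Delta$.

We first bound the accumulated surplus. By (4), every entry of $s(t+N)$ is at least $\beta(1-\gamma(t))^NS(t)$. By (2), one step raises $\underline\lambda$ by at least $\gamma l_{\min}\min_is_i/n$. Its total increase is at most $l_{\min}\Lambda$, since $\underline\lambda\ge\max_iJ_i(\overline x_i)$ would give $\sum_ix_i>D$. Therefore

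$$\sum_{t\ge0}\gamma(t+N)(1-\gamma(t))^NS(t)\le n\Lambda/\beta.\tag{16}$$

Next we bound the disagreement. We have $\lambda'\le\mathcal A\lambda+l_{\max}S\mathbf 1$, and each row of $\mathcal A^N$ gives weight at least $\beta$ to a node of minimum level. Hence

$$E(t+N)\le(1-\beta)E(t)+l_{\max}\sum_{j=t}^{t+N-1}S(j).\tag{17}$$

Put $\Sigma_k=\Lambda+\sum_{t<k+N}S(t)$. Then $E(t)\le l_{\max}\Sigma_k$ for $t<N$. Summing (17) over $t<k$ gives $\beta\sum_{t<k}E(t)\le2Nl_{\max}\Sigma_k$. Consequently,

$$\|x(k)-\hat x^*\|_1\le\frac2k\sum_{t<k}\Delta(t)\le\frac{6nN\chi\Sigma_k}{\beta k}.\tag{18}$$

For a constant gain, (16) gives $\Sigma_k\le2n\Lambda/(\beta\gamma(1-\gamma)^N)$. This proves (a).

For (b), use $S(t)\le\sum_i(\overline x_i-\underline x_i)\le n\Lambda$ when $t<N^2$. For $t\ge N^2$ we have $\gamma(t)\le\min\{1/2,1/N\}$, so $(1-\gamma(t))^N\ge1/4$. By (16),

$$\Sigma_k\le\Lambda+N^2n\Lambda+\frac{4n\Lambda}\beta\sqrt{k+2N+3}\le\frac{11n\Lambda}\beta(N^2+\sqrt k).$$

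Substitution in (18) proves (b). □

## 5. Examples

### 5.1. The directed ring

**Corollary 1.** *Fix $\gamma\in(0,1)$ and use $c_i=\gamma l_i$. Consider all instances on the directed ring that satisfy Assumption 1 and $\chi\Lambda\le n^5$, with all initializations. Along the values of $n$ in Theorem 1, the worst-case number of iterations needed to reach $\|x-\hat x^*\|_1\le1$ is $2^{\Theta(n)}$.*

**Proof:** The instances of Theorem 1 have $\chi\Lambda=\mathcal O(n^4)$, which gives the lower bound. On the ring, $\mathcal A=\mathcal B$ is the average of the identity and the cyclic shift. Thus Theorem 2(a) applies with $N=n-1$ and $\beta=2^{1-n}$. □

### 5.2. Balanced digraphs

**Corollary 2.** *Suppose Assumptions 1 and 2 hold and $\mathcal G$ is balanced. With $c_i(k)=l_i/\sqrt{k+4}$, Algorithm 1 reaches and maintains $\|x-\hat x^*\|_1\le\delta$ after a number of iterations polynomial in $n$ and $\chi\Lambda/\delta$.*

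**Proof:** By Theorem 2(b), it suffices to show that we may take $N=\lceil2n^3\ln(4n^4)\rceil$ and $\beta=n^{-2}$. We use a standard variance argument (cf. [13]).

Let $\mathcal P$ be $\mathcal A$ or $\mathcal B^{\mathsf T}$. Its stationary distribution $\pi$ is proportional to $d_i^++1$, and $\pi_i\ge(d_i^++1)/n^2\ge2/n^2$. For a vector $f$ of $\pi$-mean zero,

$$\|f\|_\pi^2-\|\mathcal Pf\|_\pi^2=\sum_i\pi_i\operatorname{Var}_{\mathcal P(i,\cdot)}(f).$$

The $i$th term is at least $(f_i-f_j)^2/(2n^2)$ for any $j$ with $\mathcal P_{ij}>0$. Sum along a simple path from a maximum of $f$ to a minimum, and apply the Cauchy–Schwarz inequality. The right side is then at least $\|f\|_\pi^2/(2n^3)$.

Taking $f=\mathbf 1_{\{j\}}/\pi_j-\mathbf 1$ gives

$$\big((\mathcal P^N)_{ij}/\pi_j-1\big)^2\le n^4e^{-N/(2n^3)}\le\tfrac14.$$

Hence $(\mathcal P^N)_{ij}\ge\pi_j/2\ge n^{-2}$. □

In particular, the decreasing gain reaches unit error on the instances of Theorem 1 in polynomially many iterations. Each agent needs only the iteration count in addition to its own data.

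## 6. Conclusions

A locally chosen constant gain guarantees convergence of the nonnegative-surplus algorithm, but not polynomial time. For every fixed relative gain, the worst case on the directed ring is exponential, even for constrained quadratic costs with bounded curvature ratio. A gain decreasing like $k^{-1/2}$ removes this dependence on all strongly connected balanced digraphs.

It remains open whether the unconstrained averaging algorithm of [5] is also exponentially slow on the ring, and whether constant gains give polynomial time on undirected graphs. The polynomial in Corollary 2 has high degree, and we have not tried to optimize it.

## Appendix

**Proof of Lemma 1:** Part (a) follows from $\rho_0+1/(2A)=\rho$ and $RBA^n\rho^L\le RBe^{-2n}\le e^{-n}$.

For (b), we show that both pairs satisfy

$$p_i'\le\tfrac12(p_i+p_{i-1})+\tfrac{\sqrt\gamma}2q_i,\qquad q_i'\le\tfrac12(q_i+q_{i-1})+\tfrac{\sqrt\gamma}2\min\{p_i,C_i\}.\tag{19}$$

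For the first pair, (6) gives

$$\lambda_i'\le\tfrac12(\lambda_i+\lambda_{i-1})+\tfrac\gamma2Ry_i,\qquad y_i'\le\tfrac12(y_i+y_{i-1})+\tfrac12x_i.$$

At links, amplifiers and empty stores, $Rx_i\le\min\{\lambda_i,C_i\}$. This proves (19).

For the second pair, subtracting the level updates of nodes $i$ and $i-1$ gives

$$u_i'\le\tfrac12(u_i+u_{i-1})+\tfrac\gamma2Rs_i.$$

Also $s_i'=\frac12(s_i+s_{i-1})+x_i-x_i'$, and $R(x_i-x_i')\le\frac12\min\{u_i,C_i\}$ at the same three kinds of nodes. This again proves (19).

Now subtract the background, using (8) and $\min\{p_i,C_i\}\le\min\{P_i,C_i\}+(p_i-P_i)_+$. The excess satisfies $v_i'\le\rho_0v_i+v_{i-1}/2$. □

**Proof of Lemma 2:** If $G_i\ge g_i$, the next deficit is zero because $G_i$ is nondecreasing. Otherwise, the identity $G_i'=\frac12(G_i+G_{i-1}-x_i)$ gives

$$g_i-G_i'\le\tfrac12(g_i-G_i)+\tfrac12(g_{i-1}-G_{i-1}).$$

Since $\rho_0\ge1/2$, the deficits form a chain. □

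**Proof of Lemma 3:** At any store, whether empty or not, $x_i\le\lambda_i$. Thus (6) gives

$$U_j'\le\rho_0U_j+\tfrac12V_{(j-1)m}.\tag{20}$$

By (10), the entries of the standard background are at most $\zeta$. By (9), $v_0=0$. Write $o=jm+1$ for the store of cell $j+1$.

*Step 1: The nodes behind $o$ drain.* Suppose that $\Psi_j\le\zeta$ and $U_j\le1$ at some time. Then $V_i\le2\zeta<1$ for $i\le(j-1)m$, so the stores of cells $1,\dots,j$ are empty. Lemma 1 and (20) give $\Psi_j'\le\zeta$ and $U_j'\le\rho_0+\zeta\le1$. By induction, these stores remain empty for all $k\ge\tau$.

Lemma 1 therefore applies to nodes $0,\dots,jm$. By (13),

$$\Psi_{j+1}(k)\le A^mRB\rho^{k-\tau}.\tag{21}$$

Since $A\ge2$, for $k\ge\tau+T/2$ we obtain from (5) and (10) that

$$\sum_{i=1}^{jm}y_i\le\frac{2\Psi_{j+1}}{\sqrt\gamma R}+\mathcal O(n^{-1})\le1.$$

As $G_0\ge M$, this proves (b).

Let $\alpha$ be the first time after $\tau$ with $\lambda_{jm}\le B$. By (21), it exists and $\alpha-\tau$ is bounded in terms of $\gamma$. A level can at most halve in one step, and $\sqrt R\,2^{-T}\ge B$. Hence $\alpha\ge\tau+T$.

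On $[\tau,\alpha)$ we have $\lambda_o\le B<\lambda_{jm}$, so $u_o=0$. By (11), $Z_i\ge-\xi$ for all $i\ge o$ up to time $\alpha$.

*Step 2: The next two stores fill.* Apply Lemma 2 from time $\tau+T/2$. Take $g_{jm}=M-1$, $g_i=M/3$ at store $o$ and the following links, $g_{o+m-1}=M/9$, and $g_{o+m}=M/27$. The hypothesis holds because $x_i=0$ at links and $x_i\le G_i+2$ elsewhere.

By time $\tau+T$, every deficit is at most $A^mM\rho^{T/2}\le1$. Therefore

$$x_o(\alpha),\ x_{o+m}(\alpha)\ge\gamma(M/27-1)-\xi-2\ge\gamma M/30.\tag{22}$$

*Step 3: Store $o$ empties within $K$ steps.* Let $i$ be a node of cell $j$. Using (7), follow its surplus to the amplifier and then follow the level of the amplifier. This gives

$$B\ge\lambda_{jm}(\alpha)\ge\gamma R2^{-m}s_i(\alpha-m).$$

At time $\alpha-m$ we also have $Rx_{jm}\le\lambda_{jm}\le2^mB$. The other nodes of the cell have $x_i=0$ and $\lambda_i\le B$. Hence $V_i(\alpha-m)\le2^{m+1}B/\gamma$ throughout the cell, and

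$$\Psi_{j+1}(\alpha-m)\le\max\{K_1,A^m\Psi_j(\alpha-m)\}.\tag{23}$$

The same inequality holds for $\Psi^*$. Applying Lemma 1 before and after time $\alpha-m$ proves (d).

For the standard background, the right side of (23) equals $K_1$. Thus $\Psi_{j+1}\le\zeta$ from time $\alpha+K/2$ on. By (20), $U_{j+1}'\le\rho_0U_{j+1}+\zeta$ from that time. Consequently,

$$U_{j+1}(k)\le B\rho_0^{K/2}+\tfrac12\le1\qquad(k\ge\alpha+K).\tag{24}$$

*Step 4: The next amplifier rises.* By (22) and (24), $\lambda_o$ falls by more than 1 between times $\alpha$ and $\alpha+K$. There is therefore a first time $\omega\in[\alpha,\alpha+K)$ with $u_o(\omega)\ge2/K$.

Between times $\alpha$ and $\omega$, both $\lambda_o$ and $Z_o$ fall by less than 1. Thus $x_o(\omega)\ge1$, and $Z_o\ge-2$ on $[\alpha,\omega]$. The upper bound $2M$ of a store is never reached, so at time $\omega$ we have $x_o'=(x_o-u_o/2+\gamma s_o/2)_+$. It follows that

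$$s_o(\omega+1)\ge\min\{x_o(\omega),u_o(\omega)/2\}\ge1/K.$$

By (7) and (5),

$$\lambda_{o+m-1}(k)\ge\gamma R2^{-m-K}/K\ge\sqrt R\qquad(\omega+m+1\le k\le\tau^+).\tag{25}$$

*Step 5: Store $o+m$ does not release early.* For $0\le d\le m-1$ we claim that

$$Z_{o+d}(k)\ge-2\quad(\alpha\le k\le\omega+d),\qquad Z_{o+d}(\omega+d+1)\ge-2-2^{-d}(M+1).$$

For $d=0$, this follows from Step 4 and $Z_o\ge-G_o\ge-(M+1)$. Inequality (11) carries it from $d-1$ to $d$.

By the choice of $m$, we get $Z_{o+m-1}\ge-3$ on $[\alpha,\omega+m]$. On this interval, (11) and (13) give $u_{o+m}\le(6-\gamma x_{o+m})_+$. By (22), the right side is zero at time $\alpha$. It remains zero because $x_{o+m}$ cannot decrease while $u_{o+m}=0$.

On $[\omega+m+1,\tau^+]$, we have $u_{o+m}=0$ by (25). Thus (11) preserves $Z_i\ge-\xi$ for all $i\ge o+m$ up to time $\tau^+$. Together with Step 1 and (22), this proves (c). Together with Step 3 and (25), it proves (a). □

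**Proof of Lemma 4:** For $\nu\ge1$, put $h_i=\min_{r\le j\le i}\lambda_j(k_0)$ for $r\le i\le n$. For $\nu=0$, use $r=m+1$ and $h_i=0$ in this proof. Define

$$e_i=\sum_{r<j\le i}\big(y_j(k_0)-\phi_j(h_j)\big),\qquad f_i=\Phi_i-e_i.$$

The sequence $h_i$ is nonincreasing, and $h_i\le\eta$ for $i\ge n/2$. For $\nu\ge1$, condition (H3) gives $\lambda_i(k_0)-h_i\le ne^{-H}$, so $0\le e_i\le2n^2e^{-H}$. For $\nu=0$, all $e_i$ vanish. By (6),

$$f_{i-1}-f_i=y_i-\phi_i(h_i).\tag{26}$$

Let $\bar\mu(k)=\max\{r,\mu(k)\}$. We have $u_{\bar\mu(k)}=0$ throughout the phase. If $\mu(k)\ge r$, this is Lemma 3(c). While $\mu(k)<r$, we have $Z_{r-1}\ge-\xi$ and $Z_r\le\xi$, so $u_r\le(2\xi-\gamma x_r)_+$. This is zero initially by (H2), and it stays zero because $x_r$ then cannot decrease.

We claim that

$$\lambda_i\ge h_i+\gamma(f_i)_+\qquad(i\ge\bar\mu(k)).\tag{27}$$

This holds at $k_0$. Suppose it holds at time $k$. For $i>\bar\mu(k)$, it gives $y_i\ge\phi_i(h_i)$, and hence $f_{i-1}\ge f_i$ by (26). Both $\lambda_i$ and $\lambda_{i-1}$ are therefore at least $h_i+\gamma(f_i)_+$. By (6),

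$$\lambda_i'\ge h_i+\gamma(f_i)_++\tfrac\gamma2s_i\ge h_i+\gamma(f_i')_+.$$

For $i=\bar\mu(k)$, the same conclusion follows from $u_i=0$. Since $\bar\mu$ is nondecreasing, (27) follows. The last step also proves it at time $k_2+1$ for $i\ge\bar\mu(k_2)$, which includes the whole second filter.

Consider time $k_2+1$, and suppose that $f_n>0$. Along the second filter, $f_i$ is positive, nonincreasing and at most $M+1$. At any amplifier with $h_i+\gamma f_i\le R\overline x_i$, relations (26) and (27) give

$$f_{i-1}\ge(1+\gamma/R)f_i=e^{2\kappa}f_i.$$

The first $\lceil\sqrt H\rceil$ amplifiers satisfy this condition. After them,

$$h_i+\gamma f_i\le\eta+(M+1)e^{-2\kappa\sqrt H}\le H^{-4},$$

so the remaining amplifiers satisfy it too. Thus, whatever the sign of $f_n$,

$$\Phi_n(k_2+1)\le(M+1)e^{-2\kappa H}+2n^2e^{-H}\le\frac{e^{-\kappa H}}{4R}.$$

By (6), $\lambda_n(k)\le\lambda_n(k_0)+\gamma R\Phi_n(k)\le(\nu+\frac12)e^{-\kappa H}$ on $[k_0,k_2]$.

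It remains to close the ring. Let $k^*\le\infty$ be the first time at which the signals of node $n$ in the uncut ring violate (9). Feed the cut ring with these signals before $k^*$, and with zero signals from $k^*$ on. This input satisfies (9), and the two trajectories agree through time $k^*$. The estimates just proved exclude $k^*\le k_2$. □

**Proof of Lemma 5:** First, every store in the second half has $Z_i\le\xi$ from time $k_1$ on. For $\nu\ge1$, this follows from (H4), since $Z_i$ is nonincreasing.

For $\nu=0$, no surplus reaches nodes $n/2,\dots,n$ during the first $\lfloor n/4\rfloor$ steps. Their amplifiers stay at level zero, so the level of each following store halves in every step. Its $Z_i$ is then at most $2^{1-\lfloor n/4\rfloor}\le\xi$. This suffices because $k_1\ge(W+H)T\ge n$.

In the rest of the proof, the cells of the second ramp are numbered $1,\dots,W$, and all times are at most $k_2$.

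*Step 1: The stores of the ramp become nonempty.* Put

$$g_i=\frac1\gamma\Big(2-\frac jW+\frac1{2W}\Big)$$

on cell $j$, and use $j=0$ for node $n/2$. By Lemma 3(b), $G_{n/2}\ge M-1\ge g_{n/2}$ from time $k_1$ on. At a store with $G_i<g_i$,

$$x_i\le\frac1{2W}+\xi\le\frac1{\gamma W}=g_{i-1}-g_i.$$

All other nodes of the ramp have $x_i=0$. By Lemmas 1 and 2, the deficits are at most $e^{-n}$ from time $k_1+L$ on.

Up to time $k_2$, the position $\mu$ does not pass the store of cell $W/2+1$. By Lemma 3(c), from time $k_1+L$ on, the stores of cells $j>W/2$ satisfy

$$x_i\ge\frac1{2W}-e^{-n}-\xi\ge\frac1{4W}.$$

For the stores of cells $j\ge W/2+2$, (11) now gives $u_i\le(2\xi-\gamma/(4W))_+=0$.

*Step 2: The ramp absorbs the surplus.* At the latter stores,

$$s_i'=\tfrac{1-\gamma}2s_i+\tfrac12s_{i-1}.$$

At links and amplifiers of the ramp, $s_i'=\frac12(s_i+s_{i-1})$. The profile $\bar s_i=M(1+\gamma)^{-(j-W/2-1)}$ on cell $j$ is stationary for these equations. The quantities $(s_i-\bar s_i)_+$ thus form a chain starting at the amplifier of cell $W/2+1$. By Lemma 1(a), from time $k_1+2L$ on,

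$$u_{r^*}=0,\qquad s_{r^*}\le3M(1+\gamma)^{-W/2}\le3Me^{-2H}A^{-2mH}.\tag{28}$$

*Step 3: The stores after $r^*$ are empty.* For stores in the first half of the ring, this is Lemma 3(b). Suppose that a store $i$ of the second filter had level above 2. Then $\gamma G_i>2-\xi$.

Each of the last $W/2$ stores of the second ramp has at least this value of $G$, and has $Z\ge-\xi$. Each would therefore have level above $2-2\xi$ and hold at least $1/2-2\xi$. Their total would exceed $M$, which is impossible.

*Step 4: The rest of the ring settles.* From time $k_1+2L$, apply Lemma 1 to $(u_i,\sqrt\gamma Rs_i)$ along the nodes $r^*,\dots,n,1,\dots,n/2$ of the uncut ring. Start the background with

$$P_{r^*}=Q_{r^*}=3MRe^{-2H}A^{-2mH}.$$

By (28), the excess at $r^*$ is zero. Use Rule I in the two filters and Rule II elsewhere. All entries are then at most $3MR(n+1)^2e^{-2H}$. Since $\sqrt\gamma R\ge1$, from time $k_1+3L$ on we obtain

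$$u_i,\ s_i\le3MR(n+1)^2e^{-2H}+e^{-n}\le e^{-H}.\qquad\square$$
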